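\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Illustrative Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\EY}{\mathbb{E}_{\mathcal{Y}}}
\newcommand{\sol}{\widehat{\omega}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hell}{\widehat{\ell}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

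\title{An Elementary Proof of the Limit Theorems\\ for L-infinity Norm Synthetic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the limit theorems of Wang, Xing and Ye for the $L_1+L_\infty$ synthetic control estimator and its average treatment effect. Two observations replace the usual machinery. First, with probability tending to one, the rescaled estimation error is \emph{equal} to a fixed continuous function of the Gram matrix, the score and the tuning parameter. No theorem on minimizers of random processes is needed. Second, a quantity that their weak dependence assumption sends to zero is nondecreasing in the sample size. It therefore vanishes, and the central limit theorem reduces to a Taylor expansion. The published statements need some corrections, each of which we justify by an example. Short additional arguments cover dependent triangular arrays and ARMA errors.
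\end{abstract}

\section{Introduction}

To evaluate a policy, one must estimate what would have happened without it. The synthetic control (SC) method of \citet{abadie2010} does so with a weighted combination of untreated units. \citet{wxy2025}, henceforth WXY, choose the weights by least squares with an $L_1+L_\infty$ penalty, which discourages reliance on a few units. Their main result, Theorem~2, gives the limiting distribution of the weights. Their Theorem~3 deduces that of the average treatment effect (ATE), following \citet{li2020}.\footnote{We refer to the October 2025 version. Its proofs are in a supplement that we have not seen, so our account of its approach is based on the main text.}

The established route to such results uses two tools. The first is the convex argmin theorem, which turns convergence of random convex functions into convergence of their minimizers \citep{hjort1993,geyer1996}. It is the last step in \citet{knight2000}, whose framework WXY adopt. The shortest treatment we know that includes the $L_\infty$ penalty is \citet[Theorem~2.1]{hejny2024}, which takes i.i.d.\ errors and ends by invoking the same theorem. The second tool is a central limit theorem for weakly dependent arrays. The dependence assumption of WXY has the form used by \citet{coulon2000}, whose proof is a dependent version of Lindeberg's method. \citet{bardet2008} later simplified that method.

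Here we need neither tool. The penalty lies above its tangent cone at the true weights and agrees with it nearby. So we minimize with the cone in place of the penalty, and if the solution is nearby, it \emph{is} the estimator. This requires no uniform convergence of random functions and no preliminary proof of consistency or tightness. For the central limit theorem, monotonicity shows that the assumptions of WXY force the errors to be independent. The only limit theorems we then use are L\'evy's continuity theorem, Slutsky's lemma and the continuous mapping theorem, all in finite dimensions.

Several ingredients are borrowed. The local structure of polyhedral functions is classical \citep{rockafellar1970}. \citet{hejny2024} use it to study the pattern of an estimator once its limit law is known, and their theorem already has the correct directional derivative in the limit. Expressing an estimator as a transform of the least squares estimator is the viewpoint of \citet{li2020}, with projections, and of \citet{quaini2022}, with proximal maps. Our decomposition of the ATE error is Li's. What we contribute is the proof, together with the observation on independence and the corrections.

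We prove the weight theorem for every true weight vector, every $\alpha\in[0,1]$ and every $\lambda_0\ge0$, using only part of the rate conditions of WXY. It cannot be proved exactly as printed. Its limit omits a factor of two and is wrong when the largest weights are tied, and two hypotheses must be made precise. The ATE theorem, in addition, needs more than decay of ordinary correlations.

Section~\ref{sec:method} defines the estimator and states the exact representation. Section~\ref{sec:theory} states the limit theorems, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:main} is the whole proof. Appendix~\ref{app:dep}, on dependent errors, and Appendix~\ref{app:ex}, on counterexamples, are not used in it.

\section{Method}\label{sec:method}

Unit $1$ is treated after period $T_0$ and observed for $T_1=T-T_0$ further periods. We write $n=T_0$. The outcomes of a fixed number $J$ of controls form the row vector $Y_t=(Y_{2t},\dots,Y_{J+1,t})$. With the intercept omitted, as in the theory of WXY, the model is
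\[
Y_{1t}=Y_t\omega^0+u_{1t}+\delta_{1t}I(t>T_0).
\]
The ATE is the common mean $\delta_1$ of the effects $\delta_{1t}$. Let $y$, $Y$ and $u$ stack $Y_{1t}$, $Y_t$ and $u_{1t}$ over $t\le n$, and let $\|\cdot\|$ be the Euclidean norm.

\subsection{Penalized Regression}

For $\alpha\in[0,1]$, put $P(\omega)=\alpha\|\omega\|_1+(1-\alpha)\|\omega\|_\infty$. Given $\lambda_n\ge0$, the estimators are
\begin{equation}\label{eq:est}
\sol\in\argmin_{\omega\in\RR^J}\Big\{\tfrac12\|y-Y\omega\|^2+\lambda_nP(\omega)\Big\},
\qquad
\widehat\delta_1=\frac1{T_1}\sum_{t=T_0+1}^T(Y_{1t}-Y_t\sol).
\end{equation}
The normalized Gram matrix, score and tuning parameter are
\[
\hC=Y^\top Y/n,\qquad \hZ=Y^\top u/\sqrt n,\qquad \hell=\lambda_n/\sqrt n.
\]

\subsection{Interpretation of the Estimator}

We have $P(\omega)=\max_{g\in G}g^\top\omega$, where $G$ is the finite set of vectors $\alpha a\pm(1-\alpha)e_j$, with $a\in\{-1,1\}^J$ and $e_j$ a coordinate vector. Let $G_0$ consist of those $g$ that attain the maximum at $\omega^0$, and put $D(h)=\max_{g\in G_0}g^\top h$. There is $r_0>0$ such that
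\begin{equation}\label{eq:cone}
P(\omega^0+x)\ge P(\omega^0)+D(x)\quad\text{for all }x,\quad\text{with equality if }\|x\|\le r_0.
\end{equation}
Indeed, the right side is $\max_{g\in G_0}g^\top(\omega^0+x)$. The finitely many other linear forms are strictly below it at $x=0$, and hence near $x=0$.

Thus $D$ is the one-sided directional derivative of $P$ at $\omega^0$. If $\omega^0=0$, then $D=P$. Otherwise
\begin{equation}\label{eq:D}
D(h)=\alpha\sum_{j=2}^{J+1}\big[h_j\sign(\omega_j^0)I(\omega_j^0\ne0)+|h_j|I(\omega_j^0=0)\big]
+(1-\alpha)\max_{j:\,|\omega_j^0|=\|\omega^0\|_\infty}h_j\sign(\omega_j^0).
\end{equation}

\begin{proposition}\label{prop:exact}
For $C$ symmetric positive definite, $z\in\RR^J$ and $\ell\ge0$, the function
\[
Q(h)=\tfrac12h^\top Ch-h^\top z+\ell D(h)
\]
has a unique minimizer $H(C,z,\ell)$, and $H$ is continuous. If $\hC$ is positive definite and $\hH=H(\hC,\hZ,\hell)$ satisfies $\|\hH\|\le r_0\sqrt n$, then
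\[
\sqrt n(\sol-\omega^0)=\hH.
\]
\end{proposition}

Proposition~\ref{prop:exact} is deterministic, and the map $H$ does not depend on $n$. It remains only to find the limit of the score.

\section{Theoretical Results}\label{sec:theory}

We treat the weights first and the ATE second. Let $\cY$ be the $\sigma$-field generated by all control outcomes, and let $\EY$ denote expectation given $\cY$. For fixed controls this is ordinary expectation.

\subsection{Asymptotic Results for the Weights}

We need only the following part of $s$-weak dependence \citep{doukhan1999}, in which the future is a single variable.

\begin{definition}\label{def:weak}
The errors are \emph{weakly dependent with coefficients} $\epsilon_r\ge0$ if
\[
\big|\Cov\big(f(u_{11},\dots,u_{1s}),k(u_{1t})\big)\big|\le\Lip(k)\,\epsilon_{t-s}
\]
for all $s<t$, all measurable $f$ with $|f|\le1$, and all bounded Lipschitz $k$.
\end{definition}

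For $\omega\in\RR^J$, put $X_t=Y_t\omega\,u_{1t}/\sqrt n$, so that $\omega^\top\hZ=\sum_{t\le n}X_t$. With indices running up to $n$, define
\[
L=\max_t\frac{|Y_t\omega|}{\sqrt n},\quad
M=\max_t\operatorname{ess\,sup}|X_t|,\quad
\phi=\max_t\EE|X_t|,\quad
\Phi=\max_{s\ne t}\EE|X_sX_t|.
\]
The last three may be computed either unconditionally or given $\cY$. The proof covers both choices.

\begin{assumption}\label{as:dep}
Given $\cY$, the sequence $u_{11},u_{12},\dots$ is centered, square integrable and weakly dependent with nonrandom coefficients $\epsilon_r$. For every $\omega$,
\[
nM^2\phi\pto0
\qquad\text{and}\qquad
R_n:=n\sum_{r=1}^n\min(ML\epsilon_r,\Phi)\pto0.
\]
\end{assumption}

These limits are part of the first condition, and all of the third condition, in Assumption~4.1 of WXY. Their second condition is not needed. We have made two points explicit: the conditions on the errors hold given the controls, and $M$ is an almost sure bound. Without either, the theorem is false (Example~\ref{ex:read}).

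\begin{assumption}\label{as:gram}
Let $\Sigma=\EY(uu^\top)$. Then $\hC\pto C_1$ and $Y^\top\Sigma Y/n\pto C_2$, where $C_1$ and $C_2$ are nonrandom positive definite matrices.
\end{assumption}

This is contained in their Assumption~4.2.

\begin{proposition}\label{prop:clt}
Under Assumptions~\ref{as:dep} and~\ref{as:gram}, the errors are independent given $\cY$, and
\begin{equation}\label{eq:cf}
\EY\exp(i\omega^\top\hZ)\pto\exp(-\omega^\top C_2\omega/2)\qquad\text{for every }\omega.
\end{equation}
In particular, $\hZ\dto Z\sim N(0,C_2)$.
\end{proposition}

\begin{theorem}[Limit of the weights]\label{thm:w}
Under Assumptions~\ref{as:dep} and~\ref{as:gram}, if $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$, then
\[
\sqrt{T_0}(\sol-\omega^0)\dto\argmin_hV(h),\qquad
V(h)=-2h^\top Z+h^\top C_1h+2\lambda_0D(h).
\]
When $\lambda_0=0$, the limit is $N(0,C_1^{-1}C_2C_1^{-1})$.
\end{theorem}

This is Theorem~2 of WXY with two corrections to $V$. They print $\lambda_0$ for $2\lambda_0$, which corresponds to dropping the factor $\frac12$ in \eqref{eq:est}. They also have a sum in place of the maximum in \eqref{eq:D}, which is the same thing when the largest absolute weight is unique. Example~\ref{ex:V} shows that both corrections are needed.

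\subsection{Asymptotic Results for the Average Treatment Effect}

Put $v_{1t}=\delta_{1t}-\delta_1+u_{1t}$. With sums over $T_0<t\le T$, let $B=T_1^{-1/2}\sum_tv_{1t}$ and $\bar Y=T_1^{-1}\sum_tY_t$.

\begin{assumption}\label{as:post}
As $T_0,T_1\to\infty$, we have $\sqrt{T_1/T_0}\to\kappa<\infty$, $B\dto N(0,\sigma_v^2)$ and $\bar Y\pto\EE(Y_t)$, the common mean of the controls. The moments $\EE|v_{1t}|$ are uniformly bounded.
\end{assumption}

These conditions follow from Assumptions~4.2--4.4 of WXY, once the factor $T_1^{-1}$ in their normal limit is read as $T_1^{-1/2}$. In particular, their correlation bound gives the limit of $\bar Y$ by Chebyshev's inequality. That bound is also meant to make $\hZ$ and $B$ asymptotically independent, but it does not (Example~\ref{ex:ate}). Any one of the following repairs suffices.

\begin{assumption}\label{as:sep}
At least one of these holds.
\begin{enumerate}
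\item[(a)] Given $\cY$, the treatment effects are independent of the errors.
\item[(b)] There is a sequence $\rho(\tau)\to0$, not depending on $T_0$ or $T_1$, that bounds the absolute correlation between any bounded function of $(Y_t,u_{1t})_{t\le T_0}$ and any bounded function of $(v_{1t})_{t>T_0+\tau}$.
\item[(c)] $\kappa=0$.
\end{enumerate}
\end{assumption}

Case (a) includes constant effects. Case (b) reads the correlation in WXY as the maximal correlation of the full data process, and drops their exponential rate.

\begin{theorem}[Limit of the ATE]\label{thm:ate}
Under the hypotheses of Theorem~\ref{thm:w} and Assumptions~\ref{as:post} and~\ref{as:sep},
\[
\sqrt{T_1}(\widehat\delta_1-\delta_1)\dto-\kappa\,\EE(Y_t)\argmin_hV(h)+Z_2,
\]
where $Z_2\sim N(0,\sigma_v^2)$ is independent of $Z$.
\end{theorem}

\subsection{Dependent Case}

By Proposition~\ref{prop:clt}, the assumptions of WXY exclude the serially correlated errors in their simulations. Our approach does not rest on this restriction. It also works for triangular arrays, where the monotonicity argument is unavailable, and for causal ARMA errors.

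\begin{proposition}\label{prop:dep}
Suppose that Assumption~\ref{as:gram} holds, together with one of the following.
\begin{enumerate}
\item[(A)] The controls, errors and coefficients $\epsilon_r$ may change with $n$, and Assumption~\ref{as:dep} holds with $M,\phi,\Phi$ computed given $\cY$.
\item[(B)] $u_{1t}=\sum_{k\ge0}\psi_k\zeta_{t-k}$, where $\sum_k|\psi_k|<\infty$ and the $\zeta_s$ are i.i.d., centered, of unit variance and independent of $\cY$.
\end{enumerate}
Then \eqref{eq:cf} holds. Theorem~\ref{thm:w} remains valid with (A) or (B) in place of Assumption~\ref{as:dep}, and so does Theorem~\ref{thm:ate} in cases (b) and (c).
\end{proposition}

\section{Discussion}\label{sec:disc}

The proof uses only that the penalty is a maximum of finitely many linear forms. It therefore applies unchanged to any polyhedral norm. It also allows a data-dependent tuning parameter with $\lambda_n/\sqrt n\pto\lambda_0$. The correction for ties matters for dense weighting, because equal weights are its natural benchmark. We have not treated the $a$-weakly dependent, trend-stationary and unit-root variants that WXY place in their supplement.

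\appendix

\section{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $K=\max_{g\in G}\|g\|$, and let $c$ be the least eigenvalue of $C$. The function $Q$ is continuous and strictly convex, and $Q(h)>0=Q(0)$ when $\|h\|>2(\|z\|+K\ell)/c$. So it has a unique minimizer, whose norm is at most this bound. If a sequence of parameters tends to $(C,z,\ell)$, the minimizers $h_k$ of the corresponding functions $Q_k$ are therefore bounded. Passing to the limit in $Q_k(h_k)\le Q_k(h)$ shows that every limit point minimizes $Q$. Hence $H$ is continuous.

Now take $(C,z,\ell)=(\hC,\hZ,\hell)$. Up to an additive constant, the objective in \eqref{eq:est} at $\omega^0+h/\sqrt n$ is
\[
F(h)=\tfrac12h^\top\hC h-h^\top\hZ+\lambda_n\big[P(\omega^0+h/\sqrt n)-P(\omega^0)\big].
\]
By \eqref{eq:cone} and positive homogeneity of $D$, we have $F\ge Q$, with equality when $\|h\|\le r_0\sqrt n$. If $\hH$ lies in this ball, then for every $h\ne\hH$,
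\[
F(h)\ge Q(h)>Q(\hH)=F(\hH).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Fix $\omega\ne0$. Each of $\sqrt nM$, $\sqrt nL$ and $n\Phi$ is a maximum, over a growing index set, of terms that do not depend on $n$. Hence
\[
R_n=\sum_{r=1}^n\min\big(\sqrt nM\cdot\sqrt nL\cdot\epsilon_r,\ n\Phi\big)
\]
is nonnegative and nondecreasing. Since $R_n\pto0$, it is almost surely zero for every $n\ge2$. The term $r=1$ leaves two possibilities.
\begin{enumerate}
\item[(i)] $\epsilon_1=0$. By Definition~\ref{def:weak}, each error is then independent of its predecessors given $\cY$.
\item[(ii)] $ML\Phi=0$ almost surely for every $n\ge2$. Then almost surely at most one $X_t$ is nonzero.
\end{enumerate}
Put $\sigma_t^2=\EY X_t^2$ and $\nu=\sum_t\sigma_t^2$. In both cases the $X_t$ are conditionally uncorrelated, so $\nu=\omega^\top Y^\top\Sigma Y\omega/n\pto\omega^\top C_2\omega>0$. Also, using Markov's inequality if $\phi$ is unconditional,
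\begin{equation}\label{eq:M}
M\nu\le M^2\sum_t\EY|X_t|=nM^2\phi\cdot O_p(1)\pto0.
\end{equation}
Thus $M\pto0$. This rules out (ii), which gives $\nu\le M^2$.

So (i) holds, and $\EY e^{i\omega^\top\hZ}=\prod_t\EY e^{iX_t}$. Comparing both $\EY e^{iX_t}$ and $e^{-\sigma_t^2/2}$ with $1-\sigma_t^2/2$ gives Lyapunov's estimate
\begin{equation}\label{eq:lyap}
\Big|\prod_t\EY e^{iX_t}-e^{-\nu/2}\Big|
\le\sum_t\big(\EY|X_t|^3+\sigma_t^4\big)\le(M+M^2)\nu\pto0.
\end{equation}
This proves \eqref{eq:cf}. Taking expectations and applying L\'evy's theorem gives $\hZ\dto Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w}]
By Proposition~\ref{prop:clt} and Slutsky's lemma, $(\hC,\hZ,\hell)\dto(C_1,Z,\lambda_0)$. Set $\hH=0$ when $\hC$ is singular, an event of vanishing probability. By continuity,
\[
\hH\dto H(C_1,Z,\lambda_0)=\argmin_hV(h).
\]
In particular $\|\hH\|\le r_0\sqrt n$ with probability tending to one. By Proposition~\ref{prop:exact}, $\sqrt n(\sol-\omega^0)=\hH$ with probability tending to one. Finally, $H(C_1,Z,0)=C_1^{-1}Z$.
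\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ate}]
By \eqref{eq:est} and the preceding proof, with probability tending to one,
\begin{equation}\label{eq:ate}
\sqrt{T_1}(\widehat\delta_1-\delta_1)=B-\sqrt{T_1/T_0}\;\bar Y\,H(\hC,\hZ,\hell).
\end{equation}
In case (c) the last term tends to zero. In the other cases it suffices, by continuous mapping and L\'evy's theorem, to show that
\[
\Delta:=\big|\EE e^{i\omega^\top\hZ+ibB}-\EE e^{i\omega^\top\hZ}\,\EE e^{ibB}\big|\to0
\qquad(\omega\in\RR^J,\ b\in\RR).
\]
In case (a), $\hZ$ and $B$ are independent given $\cY$, by Proposition~\ref{prop:clt}. So $\Delta\le\EE|\EY e^{i\omega^\top\hZ}-\EE e^{i\omega^\top\hZ}|$, which tends to zero by \eqref{eq:cf}. In case (b), delete the first $\tau=\lfloor T_1^{1/4}\rfloor$ terms of $B$, and apply the correlation bound to real and imaginary parts. This gives
\[
\Delta\le4\rho(\tau)+2|b|\,\tau\,T_1^{-1/2}\sup_t\EE|v_{1t}|\to0.\qedhere
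\]
\end{proof}

\section{Proof for the Dependent Case}\label{app:dep}

Apart from case (a), the proofs of the two theorems use Assumption~\ref{as:dep} only through $\hZ\dto Z$. So Proposition~\ref{prop:dep} reduces to \eqref{eq:cf}. Fix $\omega\ne0$. In this appendix, expectations are conditional on $\cY$ and limits are in probability.

\begin{proof}[Proof under (A)]
We use the telescoping of characteristic functions found in \citet[Lemma~3]{bardet2008}. As in \citet{coulon2000}, each covariance is bounded in two ways.

Let $S_t=X_1+\dots+X_t$ and $m_r=\min(ML\epsilon_r,\Phi)$, and keep the notation $\sigma_t^2$ and $\nu$. Covariances of complex variables are taken to be bilinear. Suppose that $s<t$, that $W$ is a complex function of $u_{11},\dots,u_{1s}$ with $|W|\le M$, and that $g:\RR\to\mathbb C$ is $1$-Lipschitz. Truncating the argument of $g$ at $\pm M$ and applying Definition~\ref{def:weak} to real and imaginary parts gives
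\begin{equation}\label{eq:cov}
|\Cov(W,g(X_t))|\le4ML\epsilon_{t-s}.
\end{equation}
Thus $|\EE X_sX_t|\le4m_{t-s}$, and $|\EE S_n^2-\nu|\le8R_n$. Hence $\nu\to\omega^\top C_2\omega$, and \eqref{eq:M} and \eqref{eq:lyap} hold as before, with $M\to0$.

It remains to compare $\EE e^{iS_n}$ with $\prod_t\EE e^{iX_t}$. We may assume $\nu>M^2$. Since
\[
\nu^2\le M^2\,\EE\Big(\sum_t|X_t|\Big)^2\le M^2\nu+n^2M^2\Phi,
\]
we have $\Phi>0$ and $\phi\nu/(n\Phi)\le nM^2\phi/(\nu-M^2)\to0$.

Put $W_s=e^{iS_s}-e^{iS_{s-1}}$. Then $|W_s|\le|X_s|$, $|e^{iX_t}-1|\le|X_t|$ and $|\EE e^{iX_t}-1|\le\sigma_t^2$. These bounds and \eqref{eq:cov} give, for $s<t$,
\[
|\Cov(W_s,e^{iX_t})|\le\min(4ML\epsilon_{t-s},\ \Phi+\phi\sigma_t^2)\le4(1+\phi\sigma_t^2/\Phi)\,m_{t-s}.
\]
Since $e^{iS_{t-1}}=1+\sum_{s<t}W_s$, we conclude that
\[
\Big|\EE e^{iS_n}-\prod_t\EE e^{iX_t}\Big|
\le\sum_t|\Cov(e^{iS_{t-1}},e^{iX_t})|
\le4R_n\Big(1+\frac{\phi\nu}{n\Phi}\Big)\to0.\qedhere
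\]
\end{proof}

\begin{proof}[Proof under (B)]
We regroup by innovations, a classical device \citep[see][]{peligrad1997}. With $\psi_k=0$ for $k<0$,
\[
\omega^\top\hZ=\sum_{s\le n}b_s\zeta_s,\qquad b_s=n^{-1/2}\sum_{t=1}^nY_t\omega\,\psi_{t-s}.
\]
Here $\sum_sb_s^2=\omega^\top Y^\top\Sigma Y\omega/n\to\omega^\top C_2\omega$ and $\sup_s|b_s|\le L\sum_k|\psi_k|$. To see that $L\to0$, split $1,\dots,n$ into $q$ consecutive blocks of nearly equal length. By Assumption~\ref{as:gram}, the sum of $(Y_t\omega)^2/n$ over each block tends to $\omega^\top C_1\omega/q$. The largest of these sums bounds $L^2$, and $q$ is arbitrary. Now sum the expansion $\log\EE e^{ib\zeta_0}=-b^2/2+o(b^2)$ over $b=b_s$ to obtain \eqref{eq:cf}.
\end{proof}

\section{Necessity of the Corrections}\label{app:ex}

\begin{example}[The function $V$]\label{ex:V}
Let $\lambda_0>0$. For $J=1$ and $\omega^0>0$, the limit in Theorem~\ref{thm:w} is $(Z-\lambda_0)/C_1$. The printed formula gives $(Z-\lambda_0/2)/C_1$.

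For ties, take $J=2$, $\alpha=0$, $C_1=C_2=I$ and $\omega^0=(\frac12,\frac12)^\top$. Write $Z=(a,b)^\top$. When $|a-b|\le\lambda_0$, both coordinates of the limit equal $(a+b-\lambda_0)/2$. So the limit puts positive mass on a line. The printed penalty term is linear, and gives a nondegenerate normal law whatever its constant.
\end{example}

\begin{example}[The reading of Assumption~\ref{as:dep}]\label{ex:read}
Take $J=1$ and $\lambda_n=0$. If the $u_{1t}$ are i.i.d.\ symmetric signs and $Y_t=u_{1t}$, then Assumptions~4.1 and~4.2 of WXY hold unconditionally, but $\sol=\omega^0+1$. Some exogeneity condition is therefore necessary.

Next suppose that $M$ means the realized maximum of the $|X_t|$. Let $Y_t=1$. Let the errors be independent, equal to $\pm2^t$ with probability $4^{-t}/2$ each, and zero otherwise. Then $C_1=C_2=1$, $\epsilon_r=0$ and $\phi\le n^{-1/2}$. By the Borel--Cantelli lemma only finitely many errors are nonzero, so $M=O(n^{-1/2})$ almost surely. All three rate conditions of WXY hold, yet $\sqrt n(\sol-\omega^0)\to0$ almost surely.

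This second reading is valid for identically distributed errors that are independent of the controls, and our proof covers that case too. The dichotomy (i)--(ii) is unchanged. Infinitely many $Y_t\omega$ are nonzero, and infinitely many events $\{u_{1t}\ne0\}$ of equal positive probability cannot be almost surely disjoint. So (ii) fails, the errors are i.i.d., and Proposition~\ref{prop:dep}(B) applies.
\end{example}

\begin{example}[Correlation decay is not enough]\label{ex:ate}
Take $J=1$, $\lambda_n=0$ and $T_1=T_0=n$. Let the $Y_t$ be uniform on $\{0,2\}$, and let $\xi$ and the $u_{1t}$ be symmetric signs, all independent. Set $\delta_{1,n+t}=\xi Y_tu_{1t}$ for $1\le t\le n$.

The data are i.i.d.\ before treatment and i.i.d.\ after it. Outcomes, errors and effects at different dates are uncorrelated. So the assumptions of WXY hold, with $\EE Y_t=1$, $C_1=C_2=2$ and $\sigma_v^2=3$, and their Theorem~3 predicts the limit $N(0,7/2)$. However, $B=\xi\hZ+n^{-1/2}\sum_{t>n}u_{1t}$. By \eqref{eq:ate} the limit is $(\xi-\frac12)Z+U$, where $\xi$, $Z\sim N(0,2)$ and $U\sim N(0,1)$ are independent. This is an equal mixture of $N(0,3/2)$ and $N(0,11/2)$, which is not normal.
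\end{example}

\end{document}
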